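# POLYTOPES AND HOMOTHETS: APPROACH REGIONS FOR CONVEX FUNCTIONS AT THE BOUNDARY OF THEIR DOMAINS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a convex subset of $\mathbb R^d$ with non-empty interior. We prove that, at almost every boundary point $x\in C$, a lower semi-continuous convex function $f:C\to\mathbb R$ is continuous along each homothet $x+\lambda(C-x)$, $0<\lambda<1$. No smoothness or curvature is assumed. When $C$ is closed, the ratio $\lambda$ cannot be allowed to tend to $1$ as $x$ is approached, at any rate depending measurably on $x$: some bounded closed convex function is then discontinuous along the resulting regions at almost every non-polyhedral point. At a prescribed point, the sets along which all lower semi-continuous convex functions are continuous are exactly those which lie, near that point, in a polytope contained in $C$.

2020 *Mathematics Subject Classification.* Primary 52A41; Secondary 26B25, 52A20, 42B25.

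*Key words and phrases.* Closed convex functions, approach regions, polyhedral points, Gale-Klee-Rockafellar theorem, Fatou theorem, sections of convex functions.

## 1. INTRODUCTION

A real-valued convex function on a convex set $C\subset\mathbb R^d$ can be discontinuous only on the relative boundary of $C$. What happens there depends on the shape of $C$, as was shown by Gale, Klee and Rockafellar ([9]; see also [15, Theorem 10.2]).

**GKR Theorem.** *If $C$ is polyhedral at $x_0\in C$, then all convex functions on $C$ are upper semi-continuous at $x_0$.*

Howe ([11]) obtained a converse at the non-conical points of closed sets. The full converse is due to Ernst ([6, Theorem 2.4]), who later treated closed convex sets spanning a Banach space as well ([7]).

**Ernst's Theorem.** *If $C$ is not polyhedral at $x_0\in C$, then some convex function on $C$ fails to be upper semi-continuous at $x_0$. This function can be taken closed when $C$ is an $F_\sigma$ set.*

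A non-polyhedral point therefore cannot be safely approached through the whole domain. We ask how much of the domain can be kept: *along which subsets of $C$ are closed convex functions continuous at the boundary?*

One may of course apply the GKR theorem to a polytope contained in $C$. For a ball, this gives continuity along non-tangential regions. Our first result (Theorem 2.3) says that nothing more is true at a prescribed point. Ernst's theorem is the case $A=C$.

**Polytope Theorem.** *Let $C$ be convex, $x_0\in C$ and $A\subset C$. All lower semi-continuous convex functions on $C$ are continuous at $x_0$ along $A$ if and only if, near $x_0$, the set $A$ lies in a polytope contained in $C$.*

The answer changes when a null set of boundary points, depending on the function, may be discarded. Consider the homothets
$$C_\lambda(x)=x+\lambda(C-x),\qquad 0<\lambda<1 .$$
For the closed unit ball and $\|x\|=1$, these are the horoballs
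$$\Big\{w:\ \|w-x\|^2\le \frac{\lambda}{1-\lambda}\,(1-\|w\|^2)\Big\},$$
which are tangent to the sphere. The standard example recalled in [6] is discontinuous along every one of these regions. Indeed, on the disk $s^2+t^2\le 2t$, the function $s^2/t$, extended by $0$ at the origin, tends to $2\lambda$ along the boundary of $C_\lambda(0)$. Our main result (Theorem 3.3) shows that such behavior is exceptional, whatever the domain.

**Homothet Theorem.** *Let $C$ be a convex set with non-empty interior, and let $f:C\to\mathbb R$ be convex and lower semi-continuous. At almost every $x\in C\cap\partial C$, the function $f$ is continuous along $C_\lambda(x)$ for all $0<\lambda<1$.*

Like the GKR theorem, this statement has a converse governed by polyhedrality (Theorem 4.3).

**Converse Homothet Theorem.** *Let $C$ be a closed convex set with non-empty interior. Let $0<\lambda_n<1$ tend to $1$, and let $r_n:\partial C\to\,]0,\infty[$ be measurable. There is a closed convex function $f:C\to[0,1]$ which, at almost every point $x$ where $C$ is not polyhedral, is discontinuous along*
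$$\bigcup_{n}\big(C_{\lambda_n}(x)\cap B(x,r_n(x))\big).$$

In particular, on a closed domain, a single function realizes Ernst's theorem at almost all non-polyhedral points at once. This contrasts with the situation for Baire category. Bucicovschi and Lebl ([2, Lemma 3.2]) proved that a closed convex function on a convex body is continuous wherever its restriction to the boundary is. By Baire's theorem, this happens on a residual subset of the boundary.

Our last two theorems are modeled on those of Fatou ([8]) and Littlewood ([13]) for bounded analytic functions. As in that theory (see Nagel and Stein [14]), sharpness does not amount to a description of all the families of regions which are admissible almost everywhere, and we do not give such a description.

To our knowledge, almost everywhere tangential limits of convex functions have not been studied before. The difficulty is that the caps of a general convex set may be arbitrarily eccentric, may point in varying directions, and need not shrink to points. The covering theory of Caffarelli and Gutiérrez ([4]) requires a doubling condition which is not available here. We rely instead on an inequality (Lemma 3.1) valid for the sections of every convex function. It is used both for the homothet theorem and for its converse.

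**1.1. Definitions and notation.** We write $x\cdot y$ for the scalar product, $B(x,r)$ for the open ball, and $|A|$ for the Lebesgue outer measure of $A\subset\mathbb R^k$. The one-point space $\mathbb R^0$ has measure $1$. Cubes have their edges parallel to the axes.

A *polytope* is the convex hull of a finite set. The set $C$ is *polyhedral* at $x_0$ if it coincides near $x_0$ with a finite intersection of closed half-spaces. Convex cones contain their apex $0$. Given vectors $e_1,\dots,e_k$, every $z$ in the convex cone they generate is a non-negative combination of linearly independent vectors among them. Hence there is $\gamma>0$, independent of $z$, such that $z$ can be written as
$$z=\sum t_ie_i,\qquad t_i\ge0,\qquad \sum t_i\le\gamma\|z\|. \tag{1.1}$$

A function $f:C\to\mathbb R$ is *closed* if its epigraph is closed in $\mathbb R^d\times\mathbb R$. Closed functions are lower semi-continuous on $C$, and the converse holds when $C$ is closed. We call $f$ continuous (or upper semi-continuous) at $x$ *along* $A$ if its restriction to $A\cup\{x\}$ is so at $x$.

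In Sections 3 and 4 we write $d=m+1$ and assume $m\ge1$, since intervals are polyhedral at all their points. On $\partial C$, the words "measurable" and "almost every" refer to $m$-dimensional Hausdorff measure.

We use the usual local description of a closed convex set $K$ near $x_0\in\partial K$. Given $b\in\operatorname{int}K$, choose orthonormal coordinates $(u,\xi)\in\mathbb R^m\times\mathbb R$ in which $x_0=(0,0)$ and $b=(0,\beta)$ with $\beta>0$. Choose an open cube $V\ni0$ such that $V\times\{\beta\}\subset\operatorname{int}K$. Then
$$\varphi(u)=\min\{\xi:(u,\xi)\in K\} \tag{1.2}$$
is finite and convex on $V$. Inside $O=V\times\,]-\infty,\beta[$, the sets $K$ and $\partial K$ coincide with the epigraph and the graph of $\varphi$. We put $\hat u=(u,\varphi(u))$. The map $u\mapsto\hat u$ is bi-Lipschitz on closed cubes in $V$, so it identifies the null sets and the measurable sets of $V$ with those of $\partial K\cap O$.

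## 2. APPROACH REGIONS AT A PRESCRIBED POINT

Call a sequence of vectors $(y_n)$ *eventually polar* to a convex cone $E$ if each $x\in E$ satisfies $x\cdot y_n\le0$ for all but finitely many $n$.

The use of such sequences to produce discontinuous functions is Ernst's idea ([6, Lemma 2.3]). He finds them through the Mirkil-Klee characterization of polyhedral cones by plane projections. We need sequences adapted to a given set, and we obtain them by induction on the dimension. The first step is a form of lexicographic separation (compare [10]).

**Lemma 2.1.** *Let $E$ be a convex cone in a Euclidean space, and let $v\notin E$. There is a sequence $(y_n)$, eventually polar to $E$, such that $v\cdot y_n>0$ for all $n$.*

*Proof of Lemma 2.1.* In dimension zero there is nothing to prove. In positive dimension, separation gives $w\ne0$ such that $x\cdot w\le0\le v\cdot w$ for all $x\in E$. If $v\cdot w>0$, take $y_n=w$.

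Otherwise $v\in w^\perp$. By induction, there are unit vectors $z_n\in w^\perp$, eventually polar to $E\cap w^\perp$, with $v\cdot z_n>0$. Put $y_n=w+z_n/n$, so that $v\cdot y_n>0$. Let $x\in E$. If $x\cdot w<0$, then $x\cdot y_n<0$ for large $n$. If $x\cdot w=0$, then $x\cdot y_n=(x\cdot z_n)/n\le0$ for large $n$. $\square$

Call a set *$E$-small* if it lies in the convex cone generated by finitely many vectors of $E$. Finite unions of $E$-small sets are $E$-small. The next proof extracts successive limiting directions, as in the construction of the Frenet frame of a sequence (see [3]).

**Lemma 2.2.** *Let $E$ be a convex cone in a Euclidean space, and let $A_1\supset A_2\supset\cdots$ be subsets of that space, none of which is $E$-small. Then there are points $a_n\in A_n$ and a sequence $(y_n)$, eventually polar to $E$, such that $a_n\cdot y_n>0$ for all $n$.*

*Proof of Lemma 2.2.* We again use induction, the statement being vacuous in dimension zero. For a unit vector $v$ and $\varepsilon>0$, set
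$$A_n(v,\varepsilon)=\Big\{a\in A_n\setminus\{0\}:\ \Big\|\frac a{\|a\|}-v\Big\|<\varepsilon\Big\}.$$
There is a $v$ for which none of the sets $A_n(v,\varepsilon)$ is $E$-small. Otherwise, by compactness of the unit sphere, some $A_n$ would be covered by finitely many $E$-small sets. Fix such a $v$.

If $v\notin E$, take $(y_n)$ from Lemma 2.1 and choose $a_n\in A_n(v,\varepsilon_n)$, where $\varepsilon_n\|y_n\|<v\cdot y_n$.

Suppose that $v\in E$, and let $\pi$ be the orthogonal projection onto $v^\perp$. We claim that no $\pi(A_n)$ is $\pi(E)$-small. Assume that $\pi(A_n)$ lies in the cone generated by $\pi e_1,\dots,\pi e_k$, with $e_i\in E$, and let $a\in A_n(v,\varepsilon)$. Since $\|\pi a\|\le\varepsilon\|a\|$, relation (1.1) gives $\pi a=\sum t_i\pi e_i$ with $t_i\ge0$ and $\sum t_i\le\gamma\varepsilon\|a\|$. Thus $a=\sum t_ie_i+tv$, where
$$t=a\cdot v-\sum t_i\,e_i\cdot v\ \ge\ \big(1-\varepsilon-\gamma\varepsilon\max_i\|e_i\|\big)\|a\|.$$
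For small $\varepsilon$ the right side is positive, so $A_n(v,\varepsilon)$ is $E$-small. This contradiction proves the claim.

Apply the induction hypothesis to $\pi(E)$ and the sets $\pi(A_n)$. The resulting vectors $y_n\in v^\perp$ satisfy $x\cdot y_n=\pi x\cdot y_n$ for all $x$, so they have the required properties. $\square$

**Theorem 2.3.** *Let $C\subset\mathbb R^d$ be convex, $x_0\in C$ and $A\subset C$. The following statements are equivalent:*

*i) There are a neighborhood $U$ of $x_0$ and a polytope $P$ such that $A\cap U\subset P\subset C$.*

*ii) Every convex function $f:C\to\mathbb R$ is upper semi-continuous at $x_0$ along $A$.*

*iii) Every lower semi-continuous convex function $f:C\to\mathbb R$ is continuous at $x_0$ along $A$.*

*If they fail, some lower semi-continuous convex function on $C$ tends to $+\infty$ along a sequence of points of $A$ converging to $x_0$. It can be taken closed when $C$ is an $F_\sigma$ set.*

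*Proof of Theorem 2.3.* For *i)* $\Rightarrow$ *ii)*, apply the GKR theorem to the convex hull of $P\cup\{x_0\}$. The implication *ii)* $\Rightarrow$ *iii)* is clear.

Assume that *i)* fails, and take $x_0=0$. Let $E$ be the convex cone generated by $C$, and let $A_n=A\cap B(0,1/n)$. Suppose that $A_n$ lies in the cone generated by $e_1,\dots,e_k\in E$. After rescaling, we may take the $e_i$ in $C$. By (1.1), the set $A_n\cap B(0,1/\gamma)$ then lies in the convex hull of $0,e_1,\dots,e_k$, contrary to our assumption.

So Lemma 2.2 applies. With the sequences it provides, define
$$f(x)=\sup_n\ n\,\frac{\max(0,x\cdot y_n)}{a_n\cdot y_n}.$$
This function is convex and lower semi-continuous on $\mathbb R^d$. It is finite on $C$, since at each point of $C$ only finitely many terms are non-zero. Moreover, $a_n\to0$ and $f(a_n)\ge n$, so *iii)* fails.

If $C$ is an $F_\sigma$ set, there is a closed convex function $g:C\to\mathbb R$ ([6, proof of Proposition 2.1]). As $g$ is bounded below near $0$, the closed convex function $f+g$ also tends to $+\infty$ along $(a_n)$. $\square$

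The sets $C-x_0$ and $C_\lambda(x_0)-x_0$ generate the same cone. Hence $A=C_\lambda(x_0)$ satisfies *i)* only when $C$ is polyhedral at $x_0$. The exceptional set in the homothet theorem can therefore contain any given non-polyhedral point.

## 3. APPROACH REGIONS AT ALMOST EVERY POINT OF THE BOUNDARY

Let $Q\subset\mathbb R^k$ be compact and convex, and let $\varphi:Q\to\mathbb R$ be continuous and convex. A *section* of $\varphi$ is a set
$$S=\{u\in Q:\varphi(u)<\ell(u)\},$$
where $\ell$ is affine. A *base point* of this section is any point at which $\varphi-\ell$ attains its minimum over $Q$.

Our main tool compares a union of sections with the union obtained by shrinking each of them toward its base point. The partition in the proof is of the kind used for unions of balls by Kneser ([12]) and in work on the Kneser-Poulsen problem (see [1]). Piecewise contractions are also used by Caravenna and Daneri ([5]) to study the faces of a convex function.

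**Lemma 3.1.** *Let $(S_i)$ be any family of sections of $\varphi$, with base points $a_i$, and let $0<\rho<1$. Then*
$$\Big|\bigcup_iS_i\Big|\le\rho^{-k}\,\Big|\bigcup_i\big(a_i+\rho(S_i-a_i)\big)\Big|.$$

*Proof of Lemma 3.1.* Sections are open in $Q$, so a countable subfamily has the same union. By monotone convergence, it suffices to treat finitely many sections $S_i=\{\varphi<\ell_i\}$, $1\le i\le n$.

Assign each $u\in\bigcup S_i$ to the least index $i$ for which $\ell_i(u)$ is maximal. This partitions $\bigcup S_i$ into Borel sets $S_i'\subset S_i$. We show that the sets $a_i+\rho(S'_i-a_i)$ are pairwise disjoint.

Let $i<j$, $u\in S'_i$ and $v\in S'_j$, and put $p=\ell_i-\ell_j$. By construction,
$$p(u)\ge0>p(v). \tag{3.1}$$
Adding the inequalities $(\varphi-\ell_i)(a_i)\le(\varphi-\ell_i)(a_j)$ and $(\varphi-\ell_j)(a_j)\le(\varphi-\ell_j)(a_i)$, we get
$$p(a_i)\ge p(a_j). \tag{3.2}$$
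Since $p$ is affine, (3.1) and (3.2) give
$$p\big(\rho u+(1-\rho)a_i\big)>p\big(\rho v+(1-\rho)a_j\big).$$
This proves disjointness. The union of the shrunken sections therefore has measure at least $\rho^k\sum|S_i'|=\rho^k|\bigcup S_i|$. $\square$

Ernst's theorem rests on a property of differences of convex sets ([6, Theorem 2.2]): such a difference can accumulate at a point without containing a segment ending there. Our next result limits the way in which this accumulation can take place.

**Proposition 3.2.** *Let $D\subset K$ be closed convex subsets of $\mathbb R^d$ with non-empty interiors. For almost every $x\in D\cap\partial K$,*
$$x\notin\overline{K_\lambda(x)\setminus D}\qquad\text{for all }0<\lambda<1 .$$

*Proof of Proposition 3.2.* The sets $K_\lambda(x)$ increase with $\lambda$, so we may fix $\lambda$. It also suffices to work near a point $x_0\in D\cap\partial K$.

Use the coordinates of Section 1.1 with $b\in\operatorname{int}D$ and $V\times\{\beta\}\subset\operatorname{int}D$. Inside $O$, the sets $K$ and $D$ are the epigraphs of convex functions $\varphi\le\psi$ on $V$. Put
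$$E=\{u\in V:\varphi(u)=\psi(u)\},\qquad Z=\{u\in E:\hat u\in\overline{K_\lambda(\hat u)\setminus D}\}.$$
We must show that $|Z|=0$. We first prove that every closed cube $Q\subset V$ satisfies
$$|Z\cap Q|\le(1-\lambda)^{-m}\,|Q\setminus E|. \tag{3.3}$$

Let $u\in Z\cap\operatorname{int}Q$. There are points $(z,\xi)\in K$, arbitrarily close to $\hat u$, such that $(1-\lambda)\hat u+\lambda(z,\xi)\notin D$. Take one in $O$ with $z\in Q$, and put $v=(1-\lambda)u+\lambda z$. As $\xi\ge\varphi(z)$, we have
$$\psi(v)>(1-\lambda)\varphi(u)+\lambda\varphi(z). \tag{3.4}$$
Let $\ell$ be an affine minorant of $\psi$ with $\ell(v)=\psi(v)$, and let $a$ minimize $g=\varphi-\ell$ over $Q$. Relation (3.4) says that $(1-\lambda)g(u)+\lambda g(z)<0$. Hence $u$ belongs to
$$S=\{u'\in Q:(1-\lambda)g(u')+\lambda g(a)<0\},$$
which is a section of $\varphi|_Q$ with base point $a$.

By convexity, $g<0$ on $a+(1-\lambda)(S-a)$. On that set we thus have $\varphi<\ell\le\psi$, so that
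$$a+(1-\lambda)(S-a)\subset Q\setminus E .$$
Lemma 3.1, applied to all the sections obtained in this way, proves (3.3).

Given $\varepsilon>0$, choose an open set $G$ with $E\subset G\subset V$ and $|G\setminus E|<\varepsilon$. Write $G$ as a countable union of closed cubes with disjoint interiors. Summing (3.3) over these cubes gives $|Z|\le(1-\lambda)^{-m}\varepsilon$. $\square$

Applying Proposition 3.2 to sublevel sets yields our main result.

**Theorem 3.3.** *Let $C\subset\mathbb R^d$ be a convex set with non-empty interior, and let $f:C\to\mathbb R$ be convex and lower semi-continuous. For almost every $x\in\partial C$ and all $0<\lambda<1$, the limit*
$$\lim_{w\to x,\ w\in C_\lambda(x)\cap C}f(w)$$
*exists in $]-\infty,+\infty]$ and does not depend on $\lambda$. If $x\in C$, this limit is $f(x)$.*

Note that $C_\lambda(x)\subset C$ when $x\in C$, and also when $C$ is open. In the latter case the theorem applies to every convex function on $C$, with no growth condition.

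*Proof of Theorem 3.3.* Let $K=\overline C$, and let $F$ be the lower semi-continuous hull of the function equal to $f$ on $C$ and to $+\infty$ elsewhere. Then $F$ is convex and agrees with $f$ on $C$. It never takes the value $-\infty$, because $f$ has an affine minorant.

For rational $q$, put $D_q=\{w\in K:F(w)\le q\}$. Apply Proposition 3.2 to each $D_q$ with non-empty interior, and let $x\in\partial C=\partial K$ lie outside the resulting null sets. We claim that $F(w)\to F(x)$ as $w\to x$ in $K_\lambda(x)$.

If $F(x)=+\infty$, this follows from lower semi-continuity. Otherwise, let $q>F(x)$ be rational. On a segment joining $x$ to an interior point of $C$, convexity gives an interior point at which $F<q$. Since $F$ is continuous there, $D_q$ has non-empty interior. By the choice of $x$, we then have $F\le q$ at all points of $K_\lambda(x)$ close to $x$. Letting $q$ decrease to $F(x)$, and using lower semi-continuity, we obtain the claim. $\square$

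## 4. DISCONTINUITY ALONG WIDER REGIONS AT ALMOST EVERY NON-POLYHEDRAL POINT

For the converse, we need a family of supporting hyperplanes whose distance from most boundary points lies between $\theta H$ and $H$. Here $H$ is arbitrarily small, and the essential requirement is that $\theta$ should not depend on $H$. We select these hyperplanes by working on parallel lines. Lemma 3.1 controls the effect which a choice made on one line has on the others.

Let $Q=Y\times I$ be a closed cube, with $Y\subset\mathbb R^{m-1}$ and $I\subset\mathbb R$, and let $\varphi:Q\to\mathbb R$ be continuous and convex. For a slope $c\in\mathbb R$, define
$$\psi_c(y)=\min_{s\in I}\big(\varphi(y,s)-cs\big),\qquad \Delta_c(y,s)=\varphi(y,s)-cs-\psi_c(y).$$
Both functions are jointly continuous in all their variables. The function $\psi_c$ is convex on $Y$, while $\Delta_c$ is non-negative and convex in $s$. For $h>0$, the set
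$$J_h(c,y)=\{s\in I:\Delta_c(y,s)<h\}$$
is an interval of positive length $L_h(c,y)$. By Fatou's lemma, $L_h$ is lower semi-continuous.

**Lemma 4.1.** *For all $y\in Y$, $h>0$ and $s\in\operatorname{int}I$,*
$$\int_{\mathbb R}L_h(c,y)^2\,dc\le36\,h\,|I|, \tag{4.1}$$
$$\int_{\{c:\ \Delta_c(y,s)<h\}}L_h(c,y)\,dc\ge2h. \tag{4.2}$$

*Proof of Lemma 4.1.* We drop $y$ and $h$ from the notation. Let $Z_s$ be the set of those $c$ for which $s$ lies in the open middle third of $J(c)$. The endpoints of $J(c)$ are semi-continuous in $c$, so the relation $c\in Z_s$ is Borel.

Let $c,c'\in Z_s$, and put $t=s\pm L(c)/3$, with the sign of $c'-c$. Then $t\in J(c)$, and
$$\tfrac13|c'-c|\,L(c)=(c'-c)(t-s)=\Delta_c(t)-\Delta_c(s)-\Delta_{c'}(t)+\Delta_{c'}(s)<2h .$$
Thus $|Z_s|\,L(c)\le12h$ for each $c\in Z_s$, and so $\int_{Z_s}L(c)\,dc\le12h$. Integration over $s\in I$ gives $\frac13\int L^2\le12h|I|$, which is (4.1).

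For (4.2), consider the convex function
$$\chi(c)=\Delta_c(s)=\varphi(s)+\max_{t\in I}\big(c(t-s)-\varphi(t)\big).$$
It attains its minimum $0$ at any subgradient of $\varphi$ at $s$. As $s$ is interior to $I$, it tends to $+\infty$ when $c\to\pm\infty$. The integral of $|\chi'|$ over $\{\chi<h\}$ is therefore $2h$.

Wherever $\chi$ is differentiable, $\chi'(c)=t-s$ for a point $t$ with $\Delta_c(t)=0$. If $\chi(c)<h$, both $s$ and $t$ belong to $J(c)$, so $|\chi'(c)|\le L(c)$. This proves (4.2). $\square$

**Proposition 4.2.** *For each $\varepsilon>0$ there is $0<\theta<1$, depending only on $\varepsilon$ and $m$, with the following property. For every $H>0$, there are a family $\mathcal L$ of affine minorants of $\varphi$ on $Q$ and a measurable set $N\subset Q$, with $|N|\le\varepsilon|Q|$, such that each $u=(y,s)\in Q\setminus N$ satisfies:*

*i) $\varphi(u)-\ell(u)\ge\theta H$ for all $\ell\in\mathcal L$;*

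*ii) there are $\ell\in\mathcal L$ and $t\in I$ such that $\varphi(u)-\ell(u)<H$ and $\varphi(y,t)=\ell(y,t)$.*

*Proof of Proposition 4.2.* For $\omega=(c,\tau)$ in $\Omega=\mathbb R\times\,]0,\infty[$, put
$$Y_\omega=\{y\in\operatorname{int}Y:L_H(c,y)>\tau\}.$$
Let $\mathcal A_\omega$ be the set of affine minorants $\alpha$ of $\psi_c$ on $Y$ which agree with $\psi_c$ at some point of $Y_\omega$. Each of them gives an affine minorant $\ell(y,s)=\alpha(y)+cs$ of $\varphi$, since
$$\varphi(y,s)-\ell(y,s)=\Delta_c(y,s)+\big(\psi_c(y)-\alpha(y)\big) \tag{4.3}$$
is a sum of two non-negative terms. Let $\mathcal L_\omega$ be the family of these minorants. With $0<\theta<1$ to be chosen later, define
$$W_\omega=\bigcup_{\alpha\in\mathcal A_\omega}\{y\in Y:\psi_c(y)<\alpha(y)+H\},$$
$$T_\omega=\{(y,s)\in W_\omega\times I:\Delta_c(y,s)<\theta H\},\qquad G_\omega=\{(y,s)\in Y_\omega\times I:\Delta_c(y,s)<H\}.$$

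By (4.3), every point of $Q\setminus T_\omega$ satisfies *i)* for the family $\mathcal L_\omega$. Every point $(y,s)\in G_\omega$ satisfies *ii)* for this family: take $\alpha$ agreeing with $\psi_c$ at $y$, and $t$ such that $\Delta_c(y,t)=0$. We shall choose parameters $\omega$ so that the sets $G_\omega$ cover most of $Q$, while the sets $T_\omega$ cover little of it.

The relation $y\in W_\omega$ is Borel. Indeed, consider the closed set of all $(c,\tau,y,a,p)$ such that $y,a\in Y$ and $p$ is a subgradient of $\psi_c$ at $a$. The conditions
$$a\in\operatorname{int}Y,\qquad L_H(c,a)>\tau>0,\qquad \psi_c(y)<\psi_c(a)+p\cdot(y-a)+H$$
define a relatively open, hence $\sigma$-compact, subset of it. The projection of this subset is $\{(\omega,y):y\in W_\omega\}$.

We next show that
$$|W_{(c,\tau)}|\le2^{m-1}\,\big|\{y\in Y:L_H(c,y)>\tau/2\}\big|. \tag{4.4}$$
Let $\alpha\in\mathcal A_\omega$ agree with $\psi_c$ at $a\in Y_\omega$, and let $\ell$ be the associated minorant of $\varphi$. Then $S=\{\psi_c<\alpha+H\}$ is a section of $\psi_c$ with base point $a$. Given $y\in S$, choose $t$ with $\Delta_c(y,t)=0$. By (4.3), the convex function $\varphi-\ell$ is less than $H$ at $(y,t)$ and on $\{a\}\times J_H(c,a)$. Hence it is less than $H$ on
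$$\Big\{\frac{a+y}2\Big\}\times\frac{t+J_H(c,a)}2 .$$
As $\Delta_c\le\varphi-\ell$, it follows that
$$L_H\Big(c,\frac{a+y}2\Big)\ge\frac{L_H(c,a)}2>\frac\tau2 .$$
Lemma 3.1, with $k=m-1$ and $\rho=1/2$, now gives (4.4).

Put $L^*(c,y)=|\{\tau>0:y\in W_{(c,\tau)}\}|$. The sets $W_{(c,\tau)}$ decrease as $\tau$ increases, so $L^*(c,y)>\tau$ implies $y\in W_{(c,\tau)}$. Multiplying (4.4) by $2\tau$ and integrating over $\tau$, we obtain
$$\int_YL^*(c,y)^2\,dy\le2^{m+1}\int_YL_H(c,y)^2\,dy .$$
The Cauchy-Schwarz inequality and (4.1) then yield
$$\int_\Omega|T_\omega|\,d\omega=\int_{\mathbb R}\int_YL_{\theta H}(c,y)\,L^*(c,y)\,dy\,dc\le\kappa\sqrt\theta\,H\,|Q|, \tag{4.5}$$
where $\kappa=36\cdot2^{(m+1)/2}$. On the other hand, (4.2) says that
$$|\{\omega\in\Omega:u\in G_\omega\}|\ge2H\qquad\text{for all }u\in\operatorname{int}Q. \tag{4.6}$$

Let $M>0$, and let $\Pi$ be a Poisson point process on $\Omega$ with intensity $(M/H)\,d\omega$. Put
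$$\mathcal L=\bigcup_{\omega\in\Pi}\mathcal L_\omega,\qquad N=\Big(Q\setminus\bigcup_{\omega\in\Pi}G_\omega\Big)\cup\bigcup_{\omega\in\Pi}T_\omega .$$
Statements *i)* and *ii)* hold outside $N$. The process misses a Borel set $A\subset\Omega$ with probability $e^{-M|A|/H}$, and meets it with probability at most $M|A|/H$. By (4.5), (4.6) and Fubini's theorem, the expectation of $|N|$ is thus at most
$$\big(e^{-2M}+\kappa M\sqrt\theta\,\big)|Q| .$$
Choose first $M$, and then $\theta$, so that the factor in parentheses is less than $\varepsilon$. Some realization of $\Pi$ then satisfies $|N|\le\varepsilon|Q|$. $\square$

We can now prove the converse. The regions described in the introduction satisfy the hypothesis below, because $C_\lambda(x)$ increases with $\lambda$.

**Theorem 4.3.** *Let $C\subset\mathbb R^d$ be a closed convex set with non-empty interior, and let $(\Gamma_x)_{x\in\partial C}$ be subsets of $C$. Assume that for each $0<\lambda<1$ there is a measurable function $r_\lambda:\partial C\to\,]0,\infty[$ such that*
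$$C_\lambda(x)\cap B(x,r_\lambda(x))\subset\Gamma_x\qquad\text{for all }x\in\partial C .$$
*Then there is a closed convex function $f:C\to[0,1]$ which is discontinuous at $x$ along $\Gamma_x$, for almost every $x\in\partial C$ at which $C$ is not polyhedral.*

*In particular, all closed convex functions on $C$ are continuous at almost every boundary point if and only if $C$ is polyhedral at almost every boundary point.*

*Proof of Theorem 4.3.* If $f_k:C\to[0,1]$ are closed and convex, then so is $f=\sum_{k\ge1}2^{-k}f_k$. Moreover, $f-2^{-k}f_k$ is lower semi-continuous, so $f$ is discontinuous at $x$ along $\Gamma_x$ as soon as one $f_k$ is. It therefore suffices to find countably many functions which together deal with almost all non-polyhedral points. In particular, we may restrict attention to the points $\hat u$ with $u\in\operatorname{int}Q$, where $\varphi$ is given by (1.2) for $K=C$, and $Q\subset V$ is a closed cube.

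For $1\le j\le m$, let $R^j$ be the set of points of $\operatorname{int}Q$ which lie in no non-degenerate segment, parallel to the $j$-th axis, on which $\varphi$ is affine. Let $F^j$ be the set of points of $\operatorname{int}Q$ which are midpoints of such segments. Both sets are Borel, since they can be described by second differences of $\varphi$ with rational steps.

A convex function of one variable has only countably many maximal non-degenerate intervals on which it is affine. By Fubini's theorem, $R^j\cup F^j$ thus has full measure in $Q$.

Suppose that $u$ belongs to every $F^j$. An affine minorant of $\varphi$ which agrees with $\varphi$ at $u$ then agrees with it on $m$ segments centered at $u$, one in each coordinate direction. By convexity, it agrees with $\varphi$ on their convex hull, which is a neighborhood of $u$. So $C$ is polyhedral at $\hat u$.

Up to a null set, the non-polyhedral points therefore lie over $R^1\cup\dots\cup R^m$. After permuting the coordinates, it is enough to deal with $R=R^m$.

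Write $Q=Y\times I$ and $u=(y,s)$. When $s\pm\delta\in I$, put
$$\eta_\delta(u)=\min_{\pm}\Big(\varphi(y,s)+\varphi(y,s\pm\delta)-2\varphi\big(y,s\pm\tfrac\delta2\big)\Big).$$
This number is positive for $u\in R$ and $\delta>0$. Let $\Lambda$ be a Lipschitz constant of $u\mapsto\hat u$ on $Q$.

Fix $n\ge1$. Let $\theta_n$ be given by Proposition 4.2 for $\varepsilon=2^{-n}$, and put $\mu_n=1-\theta_n/2$. Choose $0<\delta_n<1/n$ so small that
$$s\pm\delta_n\in I,\qquad r_{\mu_n}(\hat u)>\Lambda\delta_n \tag{4.7}$$
for all $u\in R$ outside a set of measure at most $2^{-n}$. Then choose $H_n>0$ so small that
$$\eta_{\delta_n}(u)\ge2H_n \tag{4.8}$$
for all the remaining $u\in R$, outside a further set of measure at most $2^{-n}$.

Let $\mathcal L_n$ and $N_n$ be given by Proposition 4.2 for $H=H_n$. Let $R_n$ be the set of points of $R\setminus N_n$ satisfying (4.7) and (4.8). Then
$$|R\setminus R_n|\le2^{-n}(2+|Q|). \tag{4.9}$$

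Let $\mathcal L'_n$ consist of those $\ell\in\mathcal L_n$ which agree with $\varphi$ at some interior point of $Q$. For such an $\ell$, the affine function $(v,\xi)\mapsto\xi-\ell(v)$ has a local minimum on $C$ with value $0$, so it is non-negative on all of $C$. Consequently,
$$g_n(v,\xi)=\max\Big(0,\ \sup_{\ell\in\mathcal L'_n}\Big(1-\frac{\xi-\ell(v)}{\theta_nH_n}\Big)\Big)$$
defines a closed convex function $g_n:C\to[0,1]$.

Let $u=(y,s)\in R_n$. Statement *i)* of Proposition 4.2 gives
$$g_n(\hat u)=0. \tag{4.10}$$
Take $\ell$ and $t$ as in statement *ii)*, and put $a=(y,t)$. On the segment $[u,a]$ we have $0\le\varphi-\ell<H_n$. If $|t-s|\ge\delta_n$, this would give $\eta_{\delta_n}(u)<2H_n$, contrary to (4.8). Hence $|t-s|<\delta_n$. By (4.7), the point $a$ is interior to $Q$, and so $\ell\in\mathcal L'_n$.

The point $w_n=\hat u+\mu_n(\hat a-\hat u)$ belongs to $C_{\mu_n}(\hat u)$ and lies within $\Lambda\delta_n$ of $\hat u$. At this point, the function $\xi-\ell(v)$ takes the value
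$$(1-\mu_n)\big(\varphi(u)-\ell(u)\big)<\frac{\theta_nH_n}2 .$$
In view of (4.7), we conclude that
$$w_n\in\Gamma_{\hat u},\qquad\|w_n-\hat u\|\le\frac\Lambda n,\qquad g_n(w_n)>\frac12. \tag{4.11}$$

Finally, consider the closed convex functions $f_k=\sup_{n\ge k}g_n$. By (4.9) and the Borel-Cantelli lemma, for almost every $u\in R$ there is $k$ such that $u\in R_n$ for all $n\ge k$. Then $f_k(\hat u)=0$ by (4.10). By (4.11), $f_k>1/2$ on a sequence of points of $\Gamma_{\hat u}$ converging to $\hat u$. Thus the functions $f_k$ form the required countable family.

The last assertion follows from the case $\Gamma_x=C$ and the GKR theorem. $\square$
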